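\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{indentfirst}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{A short convergence proof for the inexact augmented Lagrangian method on a Riemannian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Deng and Peng introduced the manifold inexact augmented Lagrangian method (MIALM) for nonsmooth composite problems on a compact submanifold. They proved that its cluster points are KKT points under a constraint qualification, and are global minimizers if the subproblems are solved to approximate global optimality. We derive both results from one telescoping inequality, which shows that the constraint violations are summable however inaccurately the manifold subproblems are solved. The proof uses no constraint qualification and no argument by contradiction, and it never asks whether the penalty parameters stay bounded.

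\section{Introduction}

Many models in data analysis and physics combine a manifold constraint, such as orthogonality, with a nonsmooth term that promotes sparsity. They lead to the problem
\begin{equation}\label{problem}
\left\{\begin{aligned}
\min_{X\in\R^{n\times r}}\ & F(X):=f(X)+g(AX)\\
\text{s.t. }\ & X\in\M,
\end{aligned}\right.
\end{equation}
with $f$ smooth, $g$ convex, $A\in\R^{d\times n}$, and $\M$ a compact submanifold of $\R^{n\times r}$.

\begin{example}[Sparse principal component analysis]
For a data matrix $B$, take $\M=\{X: X^TX=I_r\}$, $f(X)=-\operatorname{tr}(X^TB^TBX)$, $A=I$ and $g=\mu\|\cdot\|_1$ with $\mu>0$.
\end{example}

The MIALM of Deng and Peng \cite{DP} introduces a variable $Y=AX$ and penalizes this constraint. The penalty parameter $\rho_k$ is raised only when the violation $v_k=\|AX^k-Y^k\|_\infty$ fails to shrink by a fixed factor $\tau<1$. Their main result \cite[Theorem 5.1]{DP} assumes that each subproblem is solved to approximate stationarity. It states that cluster points exist, and that those satisfying the linear independence constraint qualification (LICQ) are KKT points. Two further results \cite[Theorems 5.2 and 5.3]{DP} treat approximate global solutions of the subproblems.

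We prove all three results, for the same algorithm and without LICQ, from the inequality
\begin{equation}\label{key}
v_{k+1}\le \tau v_k+c\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big),
\end{equation}
where $c$ is a constant. It says that each failure of the violation to contract is paid for by a decrease of $1/\rho_k$. Summation gives $\sum_k v_k<\infty$, and each convergence theorem then takes one passage to the limit.

Section \ref{rwks} compares this argument with earlier ones. Section \ref{preli} collects the elementary facts we need, and Section \ref{method} recalls the method. The proofs are in Section \ref{convergence}, and Section \ref{con} closes the paper.

\section{Related works}\label{rwks}

The safeguarded multipliers and the penalty rule of the MIALM are those of Andreani, Birgin, Mart\'inez and Schuverdt \cite{ABMS}; see also \cite{BM}. The customary analysis of this rule treats bounded and unbounded $\{\rho_k\}$ by different arguments.

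Deng and Peng \cite{DP} make this distinction in each of their three proofs. For their main theorem they first bound the iterates. They then use LICQ to obtain feasibility when $\rho_k\to\infty$, and use it again to bound the multipliers by normalization and contradiction, along nested subsequences. Our numbering and comparisons refer to the arXiv version of \cite{DP}.

Zhou, Bao, Ding and Zhu \cite{ZBDZ} studied a method that also handles inequality constraints. Their algorithm imposes an upper bound on the subproblem values and ties the penalty to the size of the multipliers. In Euclidean space, Kanzow and Kr\"uger \cite[Theorem 3.4]{KK} showed that primal-dual cluster points of a safeguarded method are stationary. De Marchi and Orban \cite[Theorem 4.1]{DO} proved asymptotic stationarity of feasible limit points for a method based on the Moreau envelope. Both of these recent proofs separate the two penalty regimes.

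Closest to this paper are the complexity analyses of Deng, Hu, Wu and Wen \cite[proof of Theorem 3.5]{DHWW} and of Xu, Jiang, Liu and So \cite[proofs of Lemma 3.3 and Theorem 3.1]{XJLS}. They use the fact that the classical multiplier update produces a subgradient of $g$, up to sign. Hence it is bounded and $v_{k+1}=O(1/\rho_k)$, with no constraint qualification. We take this observation from them. Their algorithms prescribe $\rho_k\to\infty$ in advance, so their theorems do not cover the MIALM.

The shortest proof of \cite[Theorem 5.1]{DP} that we can assemble from these works combines that observation, the gradient formula for the Moreau envelope, and a two-regime argument as in \cite{KK}. We replace the two regimes by \eqref{key}, which also yields the stronger conclusion of summability. We replace the gradient formula by the classical remark that two functions which touch without crossing have the same gradient at the point of contact. The saving over the assembled proof is smaller than the saving over \cite{DP}. Inequality \eqref{key} is elementary, but we have not seen it used for this penalty rule.

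Global solution of the subproblems is treated in \cite[Chapter 5]{BM} and, for composite problems, by De Marchi and Mehlitz \cite{DM}. For this case we use an idea of Everett \cite{Ev}, which is to compare the iterate only with points that have the same constraint value.

\section{Preliminaries}\label{preli}

Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. The largest absolute value of an entry is denoted by $\|\cdot\|_\infty$, so that $\|\cdot\|_\infty\le\|\cdot\|$.

\subsection{Riemannian manifold optimization}

Let $\M\subset\R^{n\times r}$ be a smooth embedded submanifold with the induced metric, and let $P_X$ be the orthogonal projection onto the tangent space $T_X\M$. The map $X\mapsto P_X$ is continuous, since locally $P_X=J(J^TJ)^{-1}J^T$, where $J$ is the Jacobian of a parametrization. If $\phi$ is differentiable on $\R^{n\times r}$, its Riemannian gradient is $\grad\phi(X)=P_X\nabla\phi(X)$. If a function on $\M$ is differentiable at a minimizer, its Riemannian gradient vanishes there.

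\subsection{Subgradients and proximal operator}

Let $g:\R^{d\times r}\to\R$ be convex, and hence continuous \cite[Corollary 10.1.1]{Ro}. We write $S\in\partial g(Y)$ if
$$g(V)\ge g(Y)+\ip{S}{V-Y}\quad\text{for all }V.$$
For $\rho>0$, the unique minimizer of $g+\frac\rho2\|\cdot-U\|^2$ is denoted by $\prox_{g/\rho}(U)$. We need the following textbook optimality condition.

\begin{lemma}\label{fermat}
If $q$ is differentiable and $Y$ minimizes $g+q$, then $-\nabla q(Y)\in\partial g(Y)$.
\end{lemma}

\begin{proof}
For any $V$ and $0<t\le1$, put $Y_t=Y+t(V-Y)$. Minimality and convexity give $q(Y)-q(Y_t)\le g(Y_t)-g(Y)\le t\,(g(V)-g(Y))$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\section{The method}\label{method}

\subsection{Problem reformulation}

We work under the standing hypotheses of \cite[Assumption 4.1]{DP}.

\begin{assumption}\label{assum}
\leavevmode
\begin{itemize}
\item[A.] The embedded submanifold $\M\subset\R^{n\times r}$ is compact.
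\item[B.] The function $f:\M\to\R$ is continuously differentiable, $g:\R^{d\times r}\to\R$ is convex, and all subgradients of $g$ have norm at most some constant $\ell$.
\end{itemize}
\end{assumption}

For $W=(X,Y)$ in $\mathcal N:=\M\times\R^{d\times r}$, put $\theta(W)=f(X)+g(Y)$ and $h(W)=AX-Y$. Then \eqref{problem} is equivalent to
\begin{equation}\label{problem2}
\min_{W\in\mathcal N}\ \theta(W)\quad\text{s.t.}\quad h(W)=0.
\end{equation}

\begin{definition}[{KKT point, \cite[(4.3)]{DP}}]
A point $(X^*,Y^*)\in\mathcal N$ is a KKT point of \eqref{problem2} if, for some $Z^*\in\R^{d\times r}$,
\begin{equation}\label{KKT}
\grad f(X^*)=P_{X^*}(A^TZ^*),\qquad -Z^*\in\partial g(Y^*),\qquad AX^*=Y^*.
\end{equation}
\end{definition}

\begin{remark}
In \cite[(5.3)]{DP} the first two conditions are also written as $0\in\partial\theta(W^*)+\sum_{i,j}\Lambda_{ij}\grad h_{ij}(W^*)$, with the Clarke subdifferential on $\mathcal N$. This follows from \eqref{KKT} with $\Lambda=-Z^*$. Indeed, the sum equals $(-P_{X^*}(A^TZ^*),Z^*)$, and $\partial\theta(W^*)$ contains $(\grad f(X^*),-Z^*)$ because the Clarke derivative dominates the ordinary directional derivative.
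\end{remark}

\subsection{Manifold inexact augmented Lagrangian method}

The augmented Lagrangian of \eqref{problem2} is
\begin{equation}\label{AL}
\mathcal L_\rho(W;Z)=\theta(W)-\ip{Z}{h(W)}+\frac\rho2\|h(W)\|^2 .
\end{equation}
Given the current penalty $\rho_k$ and safeguarded multiplier $\bar Z^k$, we abbreviate
$$\mathcal L_k(X,Y)=\mathcal L_{\rho_k}((X,Y);\bar Z^k),\qquad \psi_k(X)=\min_Y\mathcal L_k(X,Y).$$
Completing the square shows that this minimum is attained exactly at $Y=\prox_{g/\rho_k}(AX-\bar Z^k/\rho_k)$. The method is stated in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{MIALM of Deng and Peng \cite{DP}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(X^0,Y^0)\in\mathcal N$, $\bar Z^0\in\R^{d\times r}$, bounds $Z_{\min}<Z_{\max}$, parameters $\rho_0>0$, $\sigma>1$, $0<\tau<1$, and nonnegative tolerances $\epsilon_k\to0$.
\FOR{$k=0,1,\dots$}
\STATE Choose $X^{k+1}\in\M$ by minimizing $\psi_k$ to tolerance $\epsilon_k$, and set
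\begin{equation}\label{yit}
Y^{k+1}=\arg\min_Y\mathcal L_k(X^{k+1},Y).
\end{equation}
\STATE Set
\begin{equation}\label{zit}
Z^{k+1}=\bar Z^k-\rho_k(AX^{k+1}-Y^{k+1}).
\end{equation}
\STATE Let $\bar Z^{k+1}$ be the point of the box $[Z_{\min},Z_{\max}]$ nearest to $Z^{k+1}$.
\STATE With $v_k=\|AX^k-Y^k\|_\infty$, set
\begin{equation}\label{rit}
\rho_{k+1}=\begin{cases}\rho_k,&\text{if }v_{k+1}\le\tau v_k,\\ \sigma\rho_k,&\text{otherwise.}\end{cases}
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The factor $1/\rho_k$ in front of $\bar Z^k$ is missing from the proximal step displayed in \cite[(4.12)]{DP}. It is present in their derivation (4.9) and in their convergence proof, and \eqref{yit} agrees with those.
\end{remark}

\section{Convergence analysis}\label{convergence}

Throughout this section Assumption \ref{assum} holds, $W^k=(X^k,Y^k)$ is generated by Algorithm \ref{alg}, and $R^k=h(W^k)$. As in \cite{DP}, the tolerance has two possible meanings:
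\begin{enumerate}
\item[1)] approximate stationarity,
\begin{equation}\label{local}
\|\grad\psi_k(X^{k+1})\|\le\epsilon_k;
\end{equation}
\item[2)] approximate global optimality,
\begin{equation}\label{global}
\mathcal L_k(W^{k+1})\le\mathcal L_k(W)+\epsilon_k\quad\text{for all }W\in\mathcal N.
\end{equation}
\end{enumerate}
The gradient in \eqref{local} always exists, because Moreau envelopes of convex functions are differentiable \cite[Theorem 6.60]{Be}. We use only its existence at $X^{k+1}$, which \eqref{local} presupposes.

The following lemma needs neither \eqref{local} nor \eqref{global}.

\begin{lemma}\label{sum}
For any choice of the points $X^k\in\M$, we have $-Z^k\in\partial g(Y^k)$ for all $k\ge1$, and $\sum_k v_k<\infty$. In particular $R^k\to0$.
\end{lemma}

\begin{proof}
By \eqref{AL} and \eqref{zit}, the quadratic function $\mathcal L_k(X^{k+1},\cdot)-g$ has gradient $Z^{k+1}$ at $Y^{k+1}$. So \eqref{yit} and Lemma \ref{fermat} give $-Z^{k+1}\in\partial g(Y^{k+1})$. Hence
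$$\rho_kv_{k+1}=\|\bar Z^k-Z^{k+1}\|_\infty\le C:=\ell+\sup_j\|\bar Z^j\|<\infty .$$
With $c=C\sigma/(\sigma-1)$ we obtain
$$v_{k+1}\le\tau v_k+c\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big),$$
because both terms on the right are nonnegative, and by \eqref{rit} the second equals $C/\rho_k$ whenever $v_{k+1}$ exceeds the first. Summing over $0\le k<N$ gives
$$(1-\tau)\sum_{k=1}^Nv_k\le\tau v_0+\frac c{\rho_0}$$
for every $N$.
\end{proof}

Since $\M$ is compact and $Y^k=AX^k-R^k$, the lemma shows that
\begin{equation}\label{feas}
\{W^k\}\text{ is bounded, and its cluster points }W^*\in\mathcal N\text{ satisfy }h(W^*)=0.
\end{equation}
We can now prove \cite[Theorem 5.1]{DP}, with the LICQ hypothesis omitted.

\begin{theorem}\label{main}
If \eqref{local} holds for all $k$, then $\{W^k\}$ has a cluster point, and every cluster point is a KKT point of \eqref{problem2}.
\end{theorem}

\begin{proof}
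Cluster points exist and are feasible by \eqref{feas}. The function $\mathcal L_k(\cdot,Y^{k+1})-\psi_k$ is nonnegative on $\M$ and vanishes at $X^{k+1}$, so its gradient vanishes there. By \eqref{AL} and \eqref{zit}, this says
$$\grad\psi_k(X^{k+1})=\grad f(X^{k+1})-P_{X^{k+1}}(A^TZ^{k+1}).$$
Thus \eqref{local} and Lemma \ref{sum} give, for all $k\ge1$ and all $V\in\R^{d\times r}$,
$$\|\grad f(X^k)-P_{X^k}(A^TZ^k)\|\le\epsilon_{k-1},\qquad g(V)\ge g(Y^k)-\ip{Z^k}{V-Y^k}.$$
Let $W^*$ be a cluster point. Since $\|Z^k\|\le\ell$, some subsequence of $(W^k,Z^k)$ converges to a point $(W^*,Z^*)$. By continuity, the two inequalities become the first two conditions of \eqref{KKT} in the limit.
\end{proof}

The next statement contains \cite[Theorems 5.2 and 5.3]{DP}. The first of those says that cluster points minimize $\|h\|^2$ over $\mathcal N$, which is immediate from $h(W^*)=0$.

\begin{theorem}\label{glob}
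If \eqref{global} holds for all $k$, then every cluster point $W^*=(X^*,Y^*)$ of $\{W^k\}$ satisfies $h(W^*)=0$ and solves \eqref{problem2} globally, and $X^*$ solves \eqref{problem} globally.
\end{theorem}

\begin{proof}
Fix $X\in\M$ and take $W=(X,AX-R^{k+1})$ in \eqref{global}. Since $h(W)=h(W^{k+1})$, the multiplier and penalty terms cancel, leaving
$$\theta(W^{k+1})\le f(X)+g(AX-R^{k+1})+\epsilon_k .$$
Pass to the limit along a subsequence with $W^{k+1}\to W^*$. By Lemma \ref{sum} and \eqref{feas}, we get $h(W^*)=0$ and $F(X^*)=\theta(W^*)\le F(X)$.
\end{proof}

The cancellation also shows that the sign of the multiplier term, which differs between (4.4) and (5.2) of \cite{DP}, is irrelevant in \eqref{global}.

\begin{remark}\label{finite}
Both theorems remain true for every convex $g:\R^{d\times r}\to\R$, without a uniform bound on its subgradients. That bound served only to bound $\rho_kv_{k+1}$ and $Z^{k+1}$. A real-valued convex function has a subgradient at every point, and its subgradients over a compact set are bounded \cite[Theorems 23.4 and 24.7]{Ro}. Let $\ell$ be such a bound over $A\M$, define $C$ as before, and take $S\in\partial g(AX^{k+1})$. Adding the subgradient inequalities for $S$ and for $-Z^{k+1}\in\partial g(Y^{k+1})$ gives
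$$0\le\ip{S+Z^{k+1}}{R^{k+1}}=\ip{S+\bar Z^k}{R^{k+1}}-\rho_k\|R^{k+1}\|^2 .$$
Hence $\rho_k\|R^{k+1}\|\le C$, and $\|Z^{k+1}\|\le2C$ by \eqref{zit}. The rest of the argument is unchanged.
\end{remark}

\section{Conclusions}\label{con}

In the MIALM, asymptotic feasibility follows from the proximal step, the safeguard and the penalty rule, through the single inequality \eqref{key}. The accuracy of the manifold subproblem enters only in the final limit, where approximate stationarity gives a KKT point and approximate global optimality gives a global minimizer. As in the theorems of \cite{DP}, these conclusions concern cluster points and do not assert convergence of the whole sequence.

\end{document}
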